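# Multiple change point detection for high-dimensional generalized linear models: paying for the dimension only once

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for change point detection in sparse high-dimensional regression require every change point to carry a signal of order $s\log p$, where $p$ is the number of covariates and $s$ is the sparsity. We show that, when the segments draw on a common set of $s$ covariates, this price is due only once for the whole sample. Consider a generalized linear model with minimal segment length $\Delta$ and minimal jump size $\kappa$. Under the condition $\Delta\kappa^2\gtrsim s\log n$, which does not involve $p$, an algorithm with cost $O(np)$ makes no false detection and locates all but $O\{s\log p/(\Delta\kappa^2)\}$ change points with error $O_p(\kappa^{-2})$, however many there are. One group Lasso fit then estimates the coefficients with total squared error $O(s\log p+sn/\Delta)$. All three bounds are minimax optimal up to constants. Segments may be much shorter than $\log p$, and their number may be of order $n/\log n$ while $p$ grows exponentially in a power of $n$. Under conditions on the signal pooled over the segments, we also obtain exact recovery of all change points and asymptotically normal coefficient estimators.

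## 1. INTRODUCTION

Long records of high-dimensional data rarely follow a single regression model. The effects of the relevant covariates may shift many times, even though the covariates that ever matter are few. Change point detection divides such a record into homogeneous parts. When the shifts are frequent, no single part contains enough observations to identify the relevant covariates, and the parts have to share information.

We study this problem for generalized linear models (GLMs). Let $\{Y_i,X_i\}_{i=1}^n$ be independent, with $X_i\in\mathbb R^p$ and

$$\mathbb E(Y_i\mid X_i)=\mu(X_i^\top\beta^{(i)}),\tag{1}$$

where $\mu$ is the inverse link function. For unknown integers $\tilde k\ge0$ and $0=\tau_0<\tau_1<\dots<\tau_{\tilde k+1}=n$, the observations in $(\tau_{j-1},\tau_j]$ are identically distributed, and

$$\beta^{(i)}=\beta^0(j)\quad\text{for }\tau_{j-1}<i\le\tau_j .\tag{2}$$

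Each segment has length at least $\Delta=n\delta$, and the union $S_*$ of the supports of the $\beta^0(j)$ has at most $s$ elements. The jump sizes are $\kappa_j=\|\beta^0(j+1)-\beta^0(j)\|_2>0$, and $\kappa=\min_j\kappa_j$. The targets are the number of change points, their locations and the coefficients.

Wang et al. (2023) analyzed this model, extending the work of Leonardi & Bühlmann (2016) on linear models. Their Theorem 1 concerns a Lasso-based dynamic program with $\Delta\gtrsim\sqrt{n\log p}$. It gives the correct number of change points, a total location error of order $\sqrt{n\log p}$ observations, a total prediction error of order $(\tilde k+1)s\delta^{-1}\log p$, and asymptotic normality of a de-biased Lasso. More recent results for GLMs treat the different regime in which $p$ is proportional to $n$ and $\tilde k$ is fixed (Arpino et al., 2025; Arpino & Venkataramanan, 2026).

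Sharper results are available for linear models. Rinaldo et al. (2021), Wang et al. (2021), Li, Wang & Rinaldo (2023), Cho & Owens (2024) and Cho, Kley & Li (2025) successively reduced the signal requirement to

$$\Delta\kappa^2\gtrsim s\log p .\tag{3}$$

Xu et al. (2024) obtained the location error $O_p(\kappa^{-2})$ for bounded $\tilde k$ under a stronger requirement. For the coefficients, a preprint version of Wang et al. (2021) gives a total squared error of order $\tilde ks\log p$. Condition (3) cannot be weakened for a single sparse change (Cho & Li, 2025). To our knowledge, the available guarantees for multiple sparse changes all charge a factor $\log p$ to each change, including those that assume a common support. We show that this is unnecessary. Our contributions are as follows.

- We replace (3) by $\Delta\kappa^2\gtrsim sL$, where $L=\log(s\delta^{-1}\log n)$. Our procedure makes no false detection. Apart from an exceptional set of change points whose signals $\Delta\kappa_j^2$ *sum* to $O(s\log p)$, it locates each change with error $O_p(\kappa_j^{-2})$. Under (3) the exceptional set is empty. No Lasso fit is needed.

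- We estimate the coefficients with total squared error $O(s\log p+s/\delta)$. For segments of comparable length, the product $\tilde k\cdot s\log p$ thus becomes the sum $s\tilde k+s\log p$. Lower bounds show that this rate, the location error and the number of missed change points are all optimal.

- If the active covariates are visible in the sample as a whole, a second pass recovers every change point. For evenly spaced changes that affect all active covariates comparably, $\Delta\kappa^2\gtrsim sL+s\log p/\tilde k$ suffices, and the second term is necessary. We also give normal limits for the coefficients on segments that may be shorter than $\log p$.

Several ingredients come from related work. Scanning the products $X_iY_i$ is due to Cho, Kley & Li (2025). Localization along an estimated direction follows Wang & Samworth (2018) and Wang et al. (2021), and we use the moving sums studied by Eichinger & Kirch (2018). Guarantees that tolerate undetectable changes appear in Verzelen et al. (2023). For a *known* partition, the additive estimation rate is familiar from multi-task regression (Lounici et al., 2011).

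The new step is a screening rule that finds the partition at the same additive cost. Unlike marginal screening (Fan & Lv, 2008), it admits a covariate only for evidence that the covariates already admitted do not supply. Its single pass resembles streaming submodular maximization (Badanidiyuru et al., 2014). Its analysis adapts the counting arguments for reusable holdout samples of Blum & Hardt (2015) and Dwork et al. (2015).

Section 2 describes the methodology, Section 3 states the theory, and Section 4 summarizes. All proofs are in the Appendix.

## 2. METHODOLOGY

Section 2.1 fixes notation. Section 2.2 presents the three stages of the procedure: screening, change point estimation and coefficient estimation.

### 2.1. Notation

We write $x_+=\max(x,0)$, $\#S$ for cardinality, and $a_S$ for the restriction of a vector $a$ to $S$. An $n\times p$ matrix $B$ has rows $B_{i\cdot}$, columns $B_{\cdot\ell}$, Frobenius norm $\|B\|_F$, and $\|B\|_{2,1}=\sum_\ell\|B_{\cdot\ell}\|_2$. The matrix with rows $\beta^{(i)}$ is $B^0$, and $\eta_j=\beta^0(j+1)-\beta^0(j)$.

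Throughout, $p\ge n$ and $1\le s\le p$. To lighten notation we take $n$ divisible by six. The sample is split into the folds $F_f=\{i:i\equiv f \bmod 6\}$, $f=1,\dots,6$, and $\mathcal F_f$ is the $\sigma$-field generated by the first $f$ folds. For an interval $I$, let $Z^fI=\sum_{i\in I\cap F_f}X_iY_i$.

### 2.2. New Estimation and Algorithms

Put $h=\lfloor\Delta/100\rfloor$, $G=6h$ and $M=\lfloor n/(2G)\rfloor-1$. For $b=1,\dots,M$, *window* $b$ has centre $z_b=2bG$ and contrasts

$$T_b^f=h^{-1/2}\big\{Z^f(z_b+G,z_b+2G]-Z^f(z_b-2G,z_b-G]\big\}\in\mathbb R^p .\tag{4}$$

These contrasts use disjoint observations, so they are independent over both $b$ and $f$. Write $U_b=T^1_b$ and $V_b=T_b^2$.

Fix any $L$ with $\log(s\delta^{-1}\log n)\le L\le3\log p$. The tuning parameters are

$$u=256\sigma^2L,\qquad \gamma=8\sigma^2\log p,\qquad \lambda=120\,\sigma\sqrt{\log p+1/\delta},\tag{5}$$

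where $\sigma$ is a sufficiently large absolute multiple of the constant $K_X$ in Assumption B below.

#### 2.2.1. Screening the covariates

Given a list $\mathcal A$ of covariates, let $Q_b$ be the sum of the $s$ largest values of $V_{b\ell}^2$ over $\ell\in\mathcal A$, or of all of them if $\#\mathcal A<s$. The *level* $v_b$ of window $b$ is the smallest integer $v\ge0$ with $Q_b\le 2^vsu$. Its *threshold* is $u_b=2^{v_b}u$. A window in which the list already reveals a large change therefore has a high threshold.

**Algorithm 1.** Screening procedure.

- **Input:** The contrasts $U_b$ and $V_b$. Start with $\mathcal A=\emptyset$.
- **Step:** For $\ell=1,\dots,p$ in turn, admit $\ell$ to $\mathcal A$ if
$$\sum_{b=1}^M(U_{b\ell}^2-10u_b)_+>\gamma .$$
After each admission, update all $Q_b$, $v_b$ and $u_b$.
- **Output:** The list $\mathcal A$.

The dimension enters only through $\gamma$, and all windows contribute towards exceeding it.

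#### 2.2.2. Estimating the number and locations of change points

**Algorithm 2.** Detection and localization procedure.

- **Input:** A list $\mathcal A$, the contrasts $V_b$, and fold 3.
- **Step 1:** Flag window $b$ if $V_{b\ell}^2>u$ for some $\ell\in\mathcal A$. Let $\hat k$ be the number of maximal runs of consecutive flagged windows.
- **Step 2:** In each run, choose a window $b$ with the largest $Q_b$. Keep the coordinates of $V_b$ that make up $Q_b$, set the others to zero, and normalize to obtain a unit vector $e$.
- **Step 3:** For each run, maximize
$$W(t)=e^\top\big\{Z^3(t,t+4G]-Z^3(t-4G,t]\big\}$$
over the multiples $t$ of six with $|t-z_b|\le2G$.
- **Output:** The number $\hat k$ and the $\hat k$ maximizers.

Neither algorithm uses the link function. With one heap per window, they cost $O(np+\delta^{-1}p\log s)$ operations together. This is $O(np)$ as soon as $\Delta\gtrsim\log s$.

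#### 2.2.3. Estimating the coefficients

Cut $(0,n]$ into cells at the estimated change points and at the multiples of $G$. Let $\mathcal B$ be the convex set of $n\times p$ matrices whose rows are constant on each cell and have Euclidean norm at most $R$, the bound in Assumption C. Let $\rho(a,y)=\int_0^a\mu(t)\,dt-ya$. For logistic regression this is the negative log-likelihood up to a constant. We use the group Lasso (Yuan & Lin, 2006)

$$\hat B\in\arg\min_{B\in\mathcal B}\Big\{\sum_{i\in F_4}\rho(X_i^\top B_{i\cdot},Y_i)+\lambda\|B\|_{2,1}\Big\}.\tag{6}$$

Two further steps are needed only for Theorem 2. Let $r=C_rs(\log p+1/\delta)$, where $C_r$ is at least the constant in Theorem 1(3).

*Second pass.* Apply Algorithm 2 to the list $\hat S=\{\ell:\|\hat B_{\cdot\ell}\|_2^2>r/s\}$, with folds 5 and 6 in place of folds 2 and 3. Denote the ordered output by $\check\tau_1,\dots,\check\tau_{\check k}$, and set $\check\tau_0=0$ and $\check\tau_{\check k+1}=n$.

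*Refitting.* Let $w=\lceil\Delta/\sqrt L\rceil$ and $\check I_j=(w\lceil\check\tau_{j-1}/w\rceil+w,\;w\lfloor\check\tau_j/w\rfloor-w]$. Let $\check\beta(j)$ minimize $\sum_{i\in\check I_j}\rho(X_i^\top\beta,Y_i)$ over vectors supported on $\{\ell:\|\hat B_{\cdot\ell}\|_2^2>r\}$. This step uses all six folds.

## 3. THEORETICAL PROPERTIES

We list the assumptions in Section 3.1 and give upper and lower bounds in Section 3.2.

### 3.1. Basic Assumptions

**Assumption A** (response and link). We have $Y_i\in[0,1]$, and $\mu:\mathbb R\to[0,1]$ has a positive, bounded and Lipschitz derivative.

**Assumption B** (design). The $X_i$ are i.i.d. For every unit vector $a$, $\mathbb E\exp\{(a^\top X_1)^2/K_X^2\}\le2$ and $\mathbb E(a^\top X_1)^2\ge\phi^2>0$.

**Assumption C** (parameter space). We have $\#S_*\le s$, $\|\beta^0(j)\|_2\le R$ and $\tau_j-\tau_{j-1}\ge\Delta=n\delta\ge100$ for all $j$.

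Assumption A covers logistic and probit regression, and it makes $\rho$ convex and 1-Lipschitz. Unbounded responses can be covered by passing to $\mathbf 1\{Y_i>0\}$. Poisson regression then has $\mu(a)=1-\exp(-e^a)$, and the Gaussian linear model with known variance becomes a probit model.

Assumption B and the bound $R$ take the place of the boundedness, margin and compatibility conditions of Wang et al. (2023). Neither set of conditions contains the other. The common support and the known $\delta$ are as in that paper. We do not need its conditions $\|\eta_j\|_1\gtrsim s$ and $s=o(\sqrt n/\log p)$.

Below, $c,C,C_1,\dots$ are positive constants that depend only on $\mu,K_X,\phi$ and $R$.

### 3.2. Main Results

Call the $j$th change point *strong* if $\Delta\kappa_j^2\ge C_1sL$, where $C_1$ is specified in the Appendix, and *weak* otherwise. Call it *detected* if an estimate lies within $\Delta/4$ of it, and denote that estimate by $\hat\tau_j$.

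**Theorem 1.** *Under Assumptions A–C, there are an event $\Omega\in\mathcal F_2$ with $\mathbb P(\Omega)\ge1-Ce^{-L}$ and an $\mathcal F_2$-measurable set $\mathcal E$ of strong change points with the following properties.*

*(1) On $\Omega$, the $\hat k$ estimates lie within $\Delta/4$ of $\hat k$ distinct true change points. Every strong change point outside $\mathcal E$ is detected, and*

$$\sum_{j\in\mathcal E}\Delta\kappa_j^2\le Cs\log p .\tag{7}$$

*(2) On $\Omega$, for every strong $j\notin\mathcal E$ and every $x>0$,*

$$\mathbb P\big(\kappa_j^2|\hat\tau_j-\tau_j|>x\mid\mathcal F_2\big)\le Ce^{-cx}.$$

*The sum of $\kappa_j^2|\hat\tau_j-\tau_j|$ over these $j$ is at most $C(\tilde k+x)$ with conditional probability at least $1-e^{-x}$.*

*(3) With probability at least $1-Ce^{-L}$,*

$$\|\hat B-B^0\|_F^2\le C\Big\{s\log p+\frac s\delta+\sum_{j\ \mathrm{weak}}\Delta\kappa_j^2\Big\}.$$

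By Lemma 1, result (3) also bounds the total excess prediction risk. To interpret the theorem, suppose that all change points are strong. On $\Omega$ we then have

$$0\le\tilde k-\hat k\le\frac{Cs\log p}{\Delta\kappa^2},\tag{8}$$

and the right-hand side does not involve $\tilde k$. There are two cases.

In the first case, (3) holds with a large constant. This includes the signal regime of Wang et al. (2023). Then $\mathcal E$ is empty and $\hat k=\tilde k$. The total location error is $O_p(\tilde k/\kappa^2)$ observations, in place of their $\sqrt{n\log p}$. One may also omit the cuts at multiples of $G$ in (6) and replace $1/\delta$ by $\hat k+1$ in $\lambda$. Lemma 5 then gives the error $Cs(\log p+\tilde k)$, even for very unequal segments.

In the second case, (3) fails and the earlier guarantees do not apply. If $\tilde k\asymp1/\delta$, the proportion of change points in $\mathcal E$ is $O\{s\log p/(n\kappa^2)\}$. Hence it is the whole sample that has to be large relative to $s\log p$, and the individual segments need not be.

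For example, let $s$ and $\kappa$ be fixed, let the segments have equal lengths, and let $\log p=n^{0.7}$. The spacing condition of Wang et al. (2023) allows about $n^{0.15}$ change points, and (3) allows about $n^{0.3}$. Theorem 1 allows $cn/\log n$ of them, and locates all but a fraction $O(n^{-0.3})$ to within $O_p(1)$ observations.

The proof also gives a coordinatewise version of (7). Let $d_j$ be the jump of $\mathbb E(X_iY_i)$ at $\tau_j$. On $\Omega$,

$$\max_{\ell\le p}\sum_{j\ \mathrm{undetected}}(\Delta d_{j\ell}^2-CL)_+\le C\log p .\tag{9}$$

In particular, every change with $\Delta\|d_j\|_\infty^2\ge C'\log p$ is detected. This is the single-scale form of the condition of Cho, Kley & Li (2025).

Next, we show that the exceptional set can be removed when the covariates responsible for each change have enough signal in the whole sample. Let $n_j=\tau_j-\tau_{j-1}$, $\varepsilon_i=Y_i-\mu(X_i^\top\beta^{(i)})$ and $H_j=\mathbb E\{\mu'(X_1^\top\beta^0(j))X_{1,S_*}X_{1,S_*}^\top\}$.

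**Theorem 2.** *Suppose that Assumptions A–C hold and that all change points are strong. For a sufficiently large constant $C_2$, the following statements hold.*

*(1) Assume that*

$$\|B^0_{\cdot\ell}\|_2^2\ge C_2\,r\,\eta_{j\ell}^2/\kappa_j^2\quad\text{for all }j\text{ and }\ell.\tag{10}$$

*Then, on an event in $\mathcal F_5$ of probability at least $1-Ce^{-L}$, we have $\check k=\tilde k$, and the bounds of Theorem 1(2) hold for all the $\check\tau_j$, conditionally on $\mathcal F_5$.*

*(2) Assume that $\|B^0_{\cdot\ell}\|_2^2\ge C_2r$ for all $\ell\in S_*$, and that $s^2=o(\Delta)$ as $n\to\infty$. Then, for any sequence of segments $j$ and coordinates $\ell\in S_*$,*

$$\sqrt{n_j}\,\{\check\beta_\ell(j)-\beta^0_\ell(j)\}=\frac1{\sqrt{n_j}}\sum_{\tau_{j-1}<i\le\tau_j}(H_j^{-1}X_{i,S_*})_\ell\,\varepsilon_i+o_p(1).$$

*If the variance $\omega_{j\ell}^2$ of the summands is bounded away from zero, as it is for binary responses, the left-hand side divided by $\omega_{j\ell}$ converges to $\mathcal N(0,1)$.*

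Suppose that $\#S_*=s$, that $\tilde k\asymp1/\delta$, and that $|\eta_{j\ell}|\asymp\kappa/\sqrt s$ for all $j$ and all $\ell\in S_*$. Since $\|B^0_{\cdot\ell}\|_2^2\ge(\Delta/4)\sum_j\eta_{j\ell}^2$, result (1) gives exact recovery when

$$\Delta\kappa^2\gtrsim sL+\frac{s\log p}{\tilde k}.\tag{11}$$

For logistic regression, $\omega^2_{j\ell}=(H_j^{-1})_{\ell\ell}$. This is the asymptotic variance of the maximum likelihood estimator that knows both the support and the segment. Result (2) complements the de-biased Lasso result of Wang et al. (2023). It needs a minimal pooled signal, but it places no condition on $\log p$ relative to the length of a segment.

Finally, we give lower bounds. Consider logistic regression with $X_i$ uniform on $\{-1,1\}^p$. Let $\Theta$ consist of all coefficient sequences that satisfy Assumption C with $R=1$ and whose jumps, if any, have size at least $\kappa$.

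**Theorem 3.** *Let $\Delta$ be an integer, $\delta\le1/3$, $\kappa\le1/2$, $2\le s\le p^{1/3}$ and $\Delta\kappa^2\ge s$, and let $p$ exceed an absolute constant. For any estimators, each of the following events has probability at least $1/8$ under some element of $\Theta$:*

*(1) $|\hat k-\tilde k|\ge q/2$, where $q=\min\{\lfloor1/\delta\rfloor-1,\lfloor s\log p/(\Delta\kappa^2)\rfloor\}$;*

*(2) $\kappa^2|\hat\tau_1-\tau_1|\ge1/4$, even if it is known that $\tilde k=1$;*

*(3) $\|\hat B-B^0\|_F^2\ge c\min\{n,\ s\log p+s/\delta\}$.*

We always have $\tilde k\le\lfloor1/\delta\rfloor-1$ and, for the estimator (6), $\|\hat B-B^0\|_F^2\le4R^2n$. Hence, when $\Delta\kappa^2\ge C_1sL$, the bound (8) and the rates in Theorem 1(2)–(3) are optimal up to constants. The alternatives used for (1) have $|\eta_{j\ell}|=\kappa/\sqrt s$ on $S_*$, so the second term of (11) is also necessary.

## 4. SUMMARY

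When the segments of a high-dimensional GLM share a sparse support, the cost $s\log p$ of not knowing that support is incurred once. It limits the total signal of the missed change points, and it enters the estimation error additively. In both roles it is unavoidable.

We do not claim that the dimension-free requirement $\Delta\kappa^2\gtrsim sL$ is sharp. The procedure takes $\delta$ and $s$ as inputs and relies on identically distributed covariates. Its constants and its sample splitting were chosen for ease of proof, and we have not studied its numerical performance.

## APPENDIX

### Notation

The definitions give $h\ge\Delta/200$, $16G\le\Delta$, $M\le17/\delta$ and $L>1$.

Say that window $b$ *touches* $\tau_j$ if $|z_b-\tau_j|<2G$. Each change point is touched by one window or by two consecutive windows. Windows that touch different change points are neither equal nor adjacent. For each $j$, fix a window $b_j$ with $|z_{b_j}-\tau_j|\le G$.

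Let $\psi(\beta)=\mathbb E\{X_1\mu(X_1^\top\beta)\}$, so that $d_j=\psi(\beta^0(j+1))-\psi(\beta^0(j))$ and $\|d_j\|_\infty\le2K_X$. For every fold $f$,

$$\mathbb ET_b^f=\begin{cases}0,&\text{if }b\text{ touches no change point},\\ a\sqrt h\,d_j\ \text{ for some }a\in[0,1],&\text{if }b\text{ touches }\tau_j,\end{cases}\tag{A1}$$

and $a=1$ when $b=b_j$.

Put $\theta_b=\mathbb EV_b$, $\xi_b=U_b-\theta_b$ and $\zeta_b=V_b-\theta_b$. The numbers of indices that two folds have in an interval differ by at most one, so $\|\mathbb E\xi_b\|_\infty\le2K_X$.

The squared sub-Gaussian norm of a sum of independent centred variables is at most an absolute constant times the sum of their squared norms (Vershynin, 2018, Proposition 2.6.1). Since $|Y_i|\le1$, we can therefore choose $\sigma\ge K_X$ in (5) so that

$$\mathbb E\exp(\chi^2/\sigma^2)\le2\tag{A2}$$

for each of the following variables $\chi$: a coordinate of $\xi_b$; a coordinate of $T_b^f-\mathbb ET_b^f$; and $(\#I)^{-1/2}\sum_{i\in I\cap F_4}\epsilon_iX_{i\ell}$, where $I$ is an interval and the $\epsilon_i$ are independent random signs.

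With $c_0$ from Lemma 1, set $c_1=c_0^2/96$ and $C_1=200\cdot256\,\sigma^2/c_1$. Every strong change point then satisfies

$$c_1h\kappa_j^2\ge su .\tag{A3}$$

By the definition of the levels,

$$v_b\ge1\ \Longrightarrow\ Q_b>su_b/2,\qquad\text{and hence}\qquad su_b\le2\max(Q_b,su).\tag{A4}$$

### Useful Lemmas

Lemma 1 relates $d_j$ to the jump in the coefficients. Lemma 2 describes the admitted and rejected covariates. Lemma 3 is the main step: it bounds the noise of fold 2 on the selected list without a factor $\log p$, although that fold was used in the selection. Lemmas 4 and 5 analyze Algorithm 2 and the group Lasso.

**Lemma 1.** *There are constants $0<c_0\le C_0$ such that the eigenvalues of $H(\beta)=\mathbb E\{\mu'(X_1^\top\beta)X_1X_1^\top\}$ lie in $[c_0,C_0]$ whenever $\|\beta\|_2\le R$. Consequently,*

$$d_j^\top\eta_j\ge c_0\kappa_j^2,\qquad\|d_{j,S_*}\|_2\ge c_0\kappa_j,\qquad\|d_j\|_2\le C_0\kappa_j .$$

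*For $\|\beta\|_2\le R$, the excess risk $\mathbb E\{\rho(X_i^\top\beta,Y_i)-\rho(X_i^\top\beta^{(i)},Y_i)\}$ lies between $c_0/2$ and $C_0/2$ times $\|\beta-\beta^{(i)}\|_2^2$.*

*Proof.* The upper bound holds because $\mu'$ is bounded. For a unit vector $a$ and $t>0$, the Cauchy–Schwarz inequality gives

$$a^\top H(\beta)a\ge\min_{|x|\le t}\mu'(x)\Big[\phi^2-\big\{\mathbb E(a^\top X_1)^4\,\mathbb P(|X_1^\top\beta|>t)\big\}^{1/2}\Big].$$

By Assumption B, the bracket exceeds $\phi^2/2$ for some $t$ depending only on $K_X,\phi$ and $R$.

The Jacobian of $\psi$ is $H$. Integrating it along the line segment from $\beta^0(j)$ to $\beta^0(j+1)$ gives the first and third inequalities. The second follows from the first because $\eta_j$ is supported on $S_*$. Finally, the excess risk has Hessian $H$, and its gradient vanishes at $\beta^{(i)}$. ∎

**Lemma 2.** *The following hold on an event $\Omega_1\in\mathcal F_1$ of probability at least $1-e^{1-L}$.*

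*(a) If $\ell$ is admitted, then $\theta_{b\ell}^2>4u_b$ for some $b$, where $u_b$ is the threshold in force when $\ell$ is examined.*

*(b) If $\ell$ is rejected, then $\sum_b(\theta_{b\ell}^2-22u_b)_+\le3\gamma$ for the final thresholds.*

*Proof.* By (A2),

$$\mathbb E\exp\{(\xi_{b\ell}^2-u)_+/\sigma^2\}\le1+2e^{-256L}\le1+1/M .$$

Use independence over $b$, Markov's inequality and a union bound over $\ell$. With probability at least $1-e^{1-L}$,

$$\sum_b(\xi_{b\ell}^2-u)_+\le\sigma^2(\log p+L)\le\gamma/2\quad\text{for all }\ell .$$

Let $\Omega_1$ be this event. If $\theta_{b\ell}^2\le4u_b$ for all $b$, then $U_{b\ell}^2-10u_b\le2(\xi_{b\ell}^2-u)$, so $\ell$ is rejected. This proves (a).

For (b), we have

$$\theta_{b\ell}^2-22u_b\le2(U_{b\ell}^2-10u_b)+2(\xi_{b\ell}^2-u).$$

Summing positive parts gives the bound $3\gamma$ at the time of rejection. Thresholds never decrease, so the bound persists. ∎

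**Lemma 3.** *There is an event $\Omega\subset\Omega_1$ in $\mathcal F_2$, of probability at least $1-Ce^{-L}$, on which the final list and thresholds satisfy*

$$\zeta_{b\ell}^2\le u_b/32\quad\text{for all }b\le M\text{ and }\ell\in\mathcal A .\tag{A5}$$

*Proof.* Let $N=sM\lceil\log_2n\rceil$. Then $N+1\le35e^L$ and $M\le17e^L$. We first control the first $N+1$ admissions, and then show that at most $N$ occur.

Fix a window $b$, an index $m\le N+1$, and integers $0=v^{(1)}\le\dots\le v^{(m)}=v$. Run Algorithm 1 with one alteration: while the list has $k-1$ elements, set the threshold of window $b$ to $2^{v^{(k)}}u$. Stop at the $m$th admission, and let $\ell^\circ$ be the covariate then admitted, with $\ell^\circ=1$ if there is none.

The altered run never reads $V_b$, so $\ell^\circ$ is independent of $\zeta_b$. By (A2) and $2^v\ge v+1$,

$$\mathbb P\big(\zeta_{b\ell^\circ}^2>2^vu/32\big)\le2e^{-8L(v+1)} .$$

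A sequence ending at $v$ is determined by the first indices at which it reaches or exceeds $1,\dots,v$. For each $m$ there are therefore at most $(N+1)^v$ such sequences. The union of the above events over all $b$, all $m$ and all sequences has probability at most

$$2M\sum_{v\ge0}\big\{(N+1)e^{-8L}\big\}^{v+1}\le Ce^{-L}.$$

Let $\Omega$ be $\Omega_1$ with this union removed. Up to its $m$th admission, the actual run coincides with the altered run whose sequence is the actual history of the level $v_b$. Hence, on $\Omega$, each of the first $N+1$ admitted covariates satisfies $\zeta_{b\ell}^2\le u_b/32$ for every $b$, where $u_b$ is the threshold in force when $\ell$ is examined.

Suppose that $N+1$ admissions occur. Charge each to a pair $(b,v)$, where $b$ is a window provided by Lemma 2(a) and $v$ is its level at that moment. Since $4\cdot2^vu<\theta_{b\ell}^2\le4K_X^2h$ and $u\ge K_X^2$, we have $2^v<n$. At most $M\lceil\log_2n\rceil$ pairs can therefore be charged.

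A covariate charged to $(b,v)$ satisfies

$$|V_{b\ell}|>(2-32^{-1/2})(2^vu)^{1/2}>(2^vu)^{1/2}.$$

After $s$ such charges we have $Q_b>2^vsu$, and the level of $b$ exceeds $v$ from then on. Each pair is thus charged at most $s$ times. This allows at most $N$ admissions, which is a contradiction.

The noise bound therefore holds for every admitted covariate. Since thresholds never decrease, (A5) follows. ∎

**Lemma 4.** *Condition on a list $\mathcal A$ and contrasts $V_b$ that are independent of the fold used in Step 3 of Algorithm 2 and satisfy (A5).*

*(a) The estimates lie within $\Delta/4$ of distinct true change points. If $b_j$ is flagged, then $\tau_j$ is detected.*

*(b) Let $J$ be the set of strong $j$ with $Q_{b_j}>c_1h\kappa_j^2$. Every $j\in J$ is detected, and $\mathbb P(\kappa_j^2|\hat\tau_j-\tau_j|>x)\le Ce^{-cx}$. Moreover, $\sum_{j\in J}\kappa_j^2|\hat\tau_j-\tau_j|\le C(\tilde k+x)$ with probability at least $1-e^{-x}$.*

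*Proof.* If $b$ touches no change point, then $V_b=\zeta_b$, so $Q_b\le su_b/32$. By (A4), $v_b=0$, and (A5) shows that $b$ is not flagged. Each run therefore consists of windows touching a single change point, and different runs belong to different change points. The estimate from a run is within $4G\le\Delta/4$ of its change point. This proves (a).

Let $j\in J$. By (A3), $Q_{b_j}>su$, so $b_j$ is flagged. The window $b$ chosen from its run has $Q_b\ge Q_{b_j}>su$, and hence $v_b\ge1$. The vector $e$ has at most $s$ nonzero coordinates, all in $\mathcal A$. By (A4) and (A5),

$$|e^\top\zeta_b|^2\le su_b/32\le Q_b/16 .$$

Since $e^\top V_b=\sqrt{Q_b}$, we obtain $e^\top\theta_b\ge\frac34\sqrt{Q_b}$. Then (A1) gives

$$g:=e^\top d_j\ge\tfrac34\sqrt{Q_b/h}\ge\tfrac34\sqrt{c_1}\,\kappa_j .$$

Let $t_0$ be the multiple of six that divides the localization fold in the same way as $\tau_j$. It satisfies $|t_0-\tau_j|\le5$ and lies in the search range. Every observation used in the search lies within $8G$ of $\tau_j$.

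Write $y_i=e^\top X_iY_i$, and let $i$ be the index of this fold in $(t-6,t]$. Then

$$W(t)-W(t-6)=y_{i+4G}-2y_i+y_{i-4G}.$$

For $t>t_0$ in the search range we have $t\le t_0+4G$. These increments therefore involve distinct observations and have mean $-g$. They are sub-Gaussian with a constant variance proxy $\sigma_1^2$.

Put $D_k=W(t_0+6k)-W(t_0)$. Then $\exp(gD_k/\sigma_1^2)$ is a nonnegative supermartingale with mean at most $\exp\{-kg^2/(2\sigma_1^2)\}$. The maximal inequality gives

$$\mathbb P(\hat\tau_j\ge t_0+6k)\le\mathbb P\Big(\max_{k'\ge k}D_{k'}\ge0\Big)\le\exp\{-kg^2/(2\sigma_1^2)\}.$$

The same argument applies to the left of $t_0$. Since $\kappa_j\le2R$, the offset $|t_0-\tau_j|$ affects only the constant, and the tail bound follows.

Because $16G\le\Delta$, the estimates for different $j\in J$ use disjoint observations and are independent. Each satisfies $\mathbb E\exp(c'\kappa_j^2|\hat\tau_j-\tau_j|)\le2$ for a small constant $c'$. Markov's inequality applied to the product bounds the sum. ∎

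**Lemma 5.** *Fix a partition into $D$ cells whose endpoints are multiples of six. Fix $\bar B\in\mathcal B$ whose columns vanish outside $S_*$, and put $\alpha=\|\bar B-B^0\|_F^2$. If $\lambda\ge16\sigma\sqrt{4\log p+D}$, then with probability at least $1-e^{-L}$,*

$$\|\hat B-B^0\|_F^2\le C(\alpha+s\lambda^2).$$

*Proof.* We use the convexity argument of van de Geer (2008). It requires curvature of the population risk only, and so it tolerates short cells.

Let $\nu(B)$ be the loss term in (6) minus its expectation. Define $t$ by $\lambda t/4=C_0\alpha+48s\lambda^2/c_0$, and put

$$\Xi=\sup\big\{|\nu(B)-\nu(\bar B)|:B\in\mathcal B,\ \|B-\bar B\|_{2,1}\le t\big\}.$$

For independent random signs $\epsilon_i$, let

$$N_\ell^2=\sum_{\text{cells }I}(\#I)^{-1}\Big(\sum_{i\in I\cap F_4}\epsilon_iX_{i\ell}\Big)^2 .$$

If the rows of $\Gamma$ are constant on cells, the Cauchy–Schwarz inequality gives $|\sum_{i\in F_4}\epsilon_iX_i^\top\Gamma_{i\cdot}|\le\|\Gamma\|_{2,1}\max_\ell N_\ell$.

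We apply the symmetrization inequality and the contraction inequality for 1-Lipschitz functions (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor of two inside any convex increasing function $\Phi$. Hence $\mathbb E\Phi(\Xi)\le\mathbb E\Phi(4t\max_\ell N_\ell)$. By (A2) and independence across cells,

$$\mathbb E\exp\{\Xi^2/(4\sigma t)^2\}\le p\,2^D .$$

With probability at least $1-e^{-L}$, we therefore have $\Xi\le4\sigma t\sqrt{\log p+D+L}\le\lambda t/4$. We work on this event.

If $\|\hat B-\bar B\|_{2,1}\le t$, let $B'=\hat B$. Otherwise, let $B'$ be the point of the line segment from $\bar B$ to $\hat B$ with $\|B'-\bar B\|_{2,1}=t$. Put $\Gamma=B'-\bar B$. Each cell has one sixth of its indices in $F_4$, and $\bar B$ has at most $s$ nonzero columns. Hence

$$\sum_{i\in F_4}\|B'_{i\cdot}-\beta^{(i)}\|_2^2\ge\tfrac1{12}\|\Gamma\|_F^2-\alpha,\qquad\|\bar B\|_{2,1}-\|B'\|_{2,1}\le2\sqrt s\,\|\Gamma\|_F-\|\Gamma\|_{2,1}.$$

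By convexity, the objective at $B'$ is at most its value at $\bar B$. Together with Lemma 1, this gives

$$\frac{c_0}{24}\|\Gamma\|_F^2+\lambda\|\Gamma\|_{2,1}\le C_0\alpha+2\lambda\sqrt s\,\|\Gamma\|_F+\frac{\lambda t}4\le\frac{c_0}{48}\|\Gamma\|_F^2+\frac{\lambda t}2 .$$

Thus $\|\Gamma\|_{2,1}\le t/2$, which forces $B'=\hat B$. Also $\|\Gamma\|_F^2\le24\lambda t/c_0$. The claim follows from the triangle inequality. ∎

### Proof of Theorem 1

Work on the event $\Omega$ of Lemma 3, with the final list and thresholds. Let $\mathcal E$ be the set of strong $j$ with $Q_{b_j}\le c_1h\kappa_j^2$. Lemma 4 gives result (2), and all of result (1) except (7).

Define

$$\Lambda_j=\sum_{\ell\in S_*\setminus\mathcal A}(\theta_{b_j\ell}^2-22u_{b_j})_+ .$$

The windows $b_j$ are distinct, so Lemma 2(b) gives $\sum_j\Lambda_j\le3s\gamma$. Write $b=b_j$, and split $S_*$ into admitted and rejected covariates. By Lemma 1, (A1), (A5) and (A4),

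$$c_0^2h\kappa_j^2\le\|\theta_{b,S_*}\|_2^2\le\Big(2Q_b+\frac{su_b}{16}\Big)+(22su_b+\Lambda_j)\le48\max(Q_b,su)+\Lambda_j .$$

For $j\in\mathcal E$, (A3) gives $\max(Q_b,su)\le c_1h\kappa_j^2=c_0^2h\kappa_j^2/96$. Hence $\Lambda_j\ge c_0^2h\kappa_j^2/2$. Summing over $\mathcal E$ yields

$$\sum_{j\in\mathcal E}h\kappa_j^2\le6s\gamma/c_0^2,$$

which is (7).

For (9), let $j$ be undetected. Then $b_j$ is not flagged, so $u_{b_j}=u$. By (A5), $\theta_{b_j\ell}^2\le22u$ for every admitted $\ell$. For rejected $\ell$, apply Lemma 2(b). In both cases, $\sum_{j\ \mathrm{undetected}}(hd_{j\ell}^2-22u)_+\le3\gamma$.

For result (3), condition on $\mathcal F_3$. There are $D\le n/G+1+M\le52/\delta$ cells, so the value of $\lambda$ in (5) meets the requirement of Lemma 5. Each cell meets at most two segments. On each cell, let $\bar B$ equal the true coefficient vector of the segment that occupies the larger part. Then $\alpha=\sum_j\kappa_j^2\,\mathrm{dist}_j$, where $\mathrm{dist}_j\le G$ is the distance from $\tau_j$ to the nearest cut.

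For strong $j\notin\mathcal E$ we also have $\mathrm{dist}_j\le|\hat\tau_j-\tau_j|$. By (7) and result (2) with $x=L$, with probability at least $1-Ce^{-L}$,

$$\alpha\le C(\tilde k+L)+Cs\log p+\sum_{j\ \mathrm{weak}}\Delta\kappa_j^2 .$$

Since $\tilde k\le1/\delta$ and $L\le3\log p$, Lemma 5 completes the proof. ∎

### Proof of Theorem 2

Take $C_2\ge16C_0^2/c_0^2$. By Theorem 1(3), the event $\{\|\hat B-B^0\|_F^2\le r\}\in\mathcal F_4$ has probability at least $1-Ce^{-L}$.

*Result (1).* On this event, fewer than $s$ inactive covariates belong to $\hat S$, so $\#\hat S\le2s$. The omitted set $O=S_*\setminus\hat S$ satisfies $\sum_{\ell\in O}\|\hat B_{\cdot\ell}\|_2^2\le r$. By the triangle inequality, $\sum_{\ell\in O}\|B^0_{\cdot\ell}\|_2^2\le4r$. Condition (10) then gives $\|\eta_{j,O}\|_2\le c_0\kappa_j/(2C_0)$. By Lemma 1,

$$\kappa_j\|d_{j,S_*\cap\hat S}\|_2\ge d_j^\top\eta_j-\|d_j\|_2\|\eta_{j,O}\|_2\ge c_0\kappa_j^2/2 .$$

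Now let $V_b,\zeta_b,Q_b$ and $u_b$ refer to fold 5 and the list $\hat S$. This fold is independent of $\hat S$. By (A2) and a union bound, (A5) fails with conditional probability at most $4sMe^{-8L}\le Ce^{-L}$. When (A5) holds, we have for $b=b_j$ that

$$c_0^2h\kappa_j^2/4\le2Q_b+su_b/16\le3\max(Q_b,su).$$

Together with (A3), this implies $Q_{b_j}>c_1h\kappa_j^2$ for every $j$. Lemma 4 gives the result.

*Result (2).* The hypothesis implies (10). With probability tending to one, the support used for refitting is exactly $S_*$, because inactive columns of $\hat B$ have squared norm at most $r$ and active ones at least $9r$.

We have $w=o(\Delta)$ and $\kappa^2w\ge C_1s\sqrt L\to\infty$. By result (1), both endpoints of segment $j$ are estimated with error less than $w$, with probability tending to one. In that case $\check I_j$ is one of at most nine deterministic intervals, each of which lies inside the true segment and omits at most $6w$ of its points.

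It suffices to prove the expansion for each such deterministic interval $I$, with the support fixed at $S_*$. Put $m=\#I$ and $\beta^0=\beta^0(j)$, and restrict all vectors to $S_*$. Let

$$\Psi=\frac1m\sum_{i\in I}\varepsilon_iX_i,\qquad\hat H(\beta)=\frac1m\sum_{i\in I}\mu'(X_i^\top\beta)X_iX_i^\top .$$

A second moment calculation gives $\|\Psi\|_2=O_p(\sqrt{s/m})$. Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^s$, gives $\|\hat H(\beta^0)-H_j\|_{\mathrm{op}}=O_p(\sqrt{s/m})$. By Hölder's inequality,

$$\|\hat H(\beta)-\hat H(\beta^0)\|_{\mathrm{op}}\le CM_3\|\beta-\beta^0\|_2,\qquad M_3=\sup_{\|a\|_2=1}\frac1m\sum_{i\in I}|a^\top X_i|^3 .$$

We claim that $M_3=O_p(1)$. With probability tending to one, $\max_{i\in I}\|X_i\|_2\le K:=C\sqrt{s+\log m}$. On that event, $|a^\top X_i|^3=\min(|a^\top X_i|,K)(a^\top X_i)^2$. The truncated variables have bounded mean and sub-exponential norm $O(K)$. By Bernstein's inequality, their averages deviate from their means by $O_p(K\sqrt{s/m})=o_p(1)$, uniformly on a $1/2$-net. The map $a\mapsto(m^{-1}\sum_i|a^\top X_i|^3)^{1/3}$ is a seminorm, so its supremum on the sphere is at most twice its maximum on the net. This proves the claim.

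Hence $\|\hat H(\beta)-H_j\|_{\mathrm{op}}=O_p(\sqrt{s/m})$ uniformly on any ball of radius $O(\sqrt{s/m})$ around $\beta^0$. The objective is convex and $H_j\succeq c_0I$. With probability tending to one it therefore has a unique minimizer, at distance $O_p(\sqrt{s/m})$ from $\beta^0$. The score equation gives

$$\check\beta(j)-\beta^0=H_j^{-1}\Psi+O_p(s/m),$$

and the remainder is $o_p(m^{-1/2})$ because $s^2=o(\Delta)$.

We have $m/n_j\to1$. Restoring the omitted points changes the normalized sum for coordinate $\ell$ by a centred term of variance $O(w/n_j)=o(1)$. This proves the expansion.

The summands have bounded third moments, so Lyapunov's theorem gives the normal limit. For binary responses, the argument of Lemma 1 with $\mu(1-\mu)$ in place of $\mu'$ bounds $\omega_{j\ell}^2$ from below. ∎

### Proof of Theorem 3

We start with a second moment calculation of the kind used by Ingster, Tsybakov & Verzelen (2010). Form $s$ disjoint groups of $\lfloor p/s\rfloor$ covariates, and let $S$ contain one uniformly chosen member of each group. Let the coefficient vector be $\beta_S=as^{-1/2}\mathbf 1_S$ on a fixed set of $m$ time points, and zero elsewhere. Denote the mixture over $S$ by $\bar{\mathbb P}$, and the law with all coefficients zero by $\mathbb P_0$.

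An observation with coefficient $\beta_S$ has likelihood ratio $1+(2Y-1)\tanh(X^\top\beta_S/2)$. With $S'$ an independent copy of $S$,

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_{S,S'}\Big[1+\mathbb E_X\big\{\tanh(X^\top\beta_S/2)\tanh(X^\top\beta_{S'}/2)\big\}\Big]^m .$$

Given the coordinates in $S\cap S'$, the two factors are independent and have the same mean. That mean is an odd, $1/2$-Lipschitz function of $as^{-1/2}\sum_{\ell\in S\cap S'}X_\ell$. The inner expectation therefore lies in $[0,\,a^2\#(S\cap S')/(4s)]$.

The variable $\#(S\cap S')$ is binomial with $s$ trials and success probability at most $2s/p$. If $ma^2\le s\log p$, it follows that

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le(1+2sp^{-3/4})^s\le\exp(2p^{-1/12}).\tag{A6}$$

For large $p$, every test between $\mathbb P_0$ and $\bar{\mathbb P}$ then errs with probability at least $1/3$ under one of them.

*Result (1).* We may assume that $q\ge1$. Place change points at $\Delta,2\Delta,\dots,q\Delta$. Let the coefficients alternate between $\beta_S$ and zero, with $a=\kappa$ and with zero on the last segment. This sequence belongs to $\Theta$, and $ma^2\le q\Delta\kappa^2\le s\log p$. Apply (A6) to the test $\mathbf 1\{\hat k\ge q/2\}$.

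*Result (2).* The second derivative of $\log(1+e^x)$ is at most $1/4$. Hence the Kullback–Leibler divergence between the laws with coefficient matrices $B$ and $B'$ is at most $\|B-B'\|_F^2/8$.

Let the first coefficient change from $0$ to $\kappa$ either at $\Delta$ or at $\Delta+\lfloor\kappa^{-2}\rfloor$, and let all other coefficients be zero. Both sequences belong to $\Theta$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under one of them, the location error is at least $\lfloor\kappa^{-2}\rfloor/2\ge\kappa^{-2}/4$ with probability at least $3/8$.

*Result (3).* First take no change point, $m=n$ and $a^2=\min(1,s\log p/n)$. Applying (A6) to the test $\mathbf 1\{\|\hat B\|_F^2\ge na^2/4\}$ gives the lower bound $\min(n,s\log p)/4$.

Next take $\lfloor1/\delta\rfloor$ segments with lengths in $[\Delta,2\Delta]$. Let the first coefficient alternate between $0$ and $\kappa$. On each segment, give coefficients $2,\dots,s$ the values $\pm(2\Delta)^{-1/2}$ with independent uniform signs, and set the rest to zero. All these sequences belong to $\Theta$. The number of signs is $n_0=\lfloor1/\delta\rfloor(s-1)\ge s/(4\delta)$.

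Flipping one sign gives a divergence of at most $1/2$, and hence a total variation distance of at most $1/2$. Estimate each sign by the sign of the corresponding segment average of $\hat B$. As in Assouad's lemma, each estimate is wrong with probability at least $1/4$. The number of errors is at most $n_0$ and has mean at least $n_0/4$, so it is at least $n_0/8$ with probability at least $1/8$.

Each error contributes at least $1/2$ to $\|\hat B-B^0\|_F^2$, which gives the lower bound $s/(64\delta)$. Taking the larger of the two bounds completes the proof. ∎
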